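# THE PRICE OF CHOOSING THE OPERATOR IN SMOOTHING BY SPLINES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\mathscr L_m$ be the set of differential operators

$$L=\sum_{j=0}^{l}a_jD^j,\qquad 1\le l\le m,\quad a_l\ne0, \tag{1.1}$$

with real constant coefficients for which $P(\lambda)=\sum a_j(i\lambda)^j$ has no real zero. Given distinct points $t_1,\dots,t_n$, data $y_1,\dots,y_n$ and a positive-definite matrix $B$ with inverse $[b^{jk}]$, let $\hat x_L$ be the $L$-spline which minimizes

$$\sum_j\sum_k[x(t_j)-y_j]\,b^{jk}\,[x(t_k)-y_k]+\int_{-\infty}^\infty(Lx)^2\,dt \tag{1.2}$$

among square-integrable functions. The smoothing parameter is absorbed in $L$.

Kimeldorf and Wahba [16] asked how $L$ ought to be selected. They showed that $\hat x_L$ is the posterior mean under a stationary Gaussian prior determined by $L$, so that the selection can be based on prior knowledge. We ask how much is lost when there is no such knowledge and the selection must be based on the data.

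Suppose that $y_j=x(t_j)+e_j$, where $x$ is an arbitrary fixed function, $e\sim N(0,B)$, and $B$ is known. The risk of an estimate $\hat x$ is

$$R(\hat x,x)=E\sum_j\sum_k[\hat x(t_j)-x(t_j)]\,b^{jk}\,[\hat x(t_k)-x(t_k)]. \tag{1.3}$$

DEFINITION. The *price* of choosing an operator from $\mathscr L_m$ is

$$\rho_m=\inf_{\hat x}\,\sup_x\Big\{R(\hat x,x)-\inf_{L\in\mathscr L_m}R(\hat x_L,x)\Big\}. \tag{1.4}$$

The standard of comparison is thus the best operator for the particular $x$ at hand. No bound is placed on $x$, on the coefficients of $L$, or on the position of the zeros of $P$. We obtain the following results for the risk (1.3).

(i) *One variable.* For equally spaced points and $B=\sigma^2I$,

$$\rho_m\asymp m\log(en/m),\qquad 2\le m\le n, \tag{1.5}$$

with absolute constants, once $n$ exceeds an absolute constant. One estimate attains the upper bound for all $m$ together. For any $B$, and any points lying in an arithmetic progression of length $M$, the price is at most a constant times $m\log(e+M/m)$. Some condition on the points is needed: if they are rationally independent and $B=\sigma^2I$, then $\rho_2\ge n-2$.

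(ii) *Several variables.* Suppose that $x$ has Hölder smoothness $s$ on a $d$-dimensional cube and satisfies an unknown system of linear differential equations with polynomial coefficients. Such a system has a dimension $\kappa$, defined in Section 2, and $\kappa\le d-1$ unless the system is trivial. For any points and $B=\sigma^2I$, one estimate has mean squared error $O(n^{-2s/(2s+\kappa)}+n^{-1}\log n)$ at those points. It uses neither $s$, nor $\kappa$, nor the system. The bound is uniform over Hölder balls and over systems of bounded order and degree.

Both follow from a general theorem. Suppose that a family of symmetric shrinking smoothers is computed by solving $N$ linear equations whose coefficients are affine in $k$ parameters. Then the parameters can be tuned at a price of at most a constant times $k\log(e+N/k)$.

The choice of a single smoothing parameter is well understood; see Craven and Wahba [8] and Kneip [17]. Bellec and Yang [3] showed that its price is bounded, using the fact that the smoothers are totally ordered. For a finite family the price is at most logarithmic in the number of members [2], [9]. The bounds of [10] allow infinite families, but compare with an average over the family rather than with its best member. Heckman and Ramsay [14] proposed fitting parameters of $L$ to the data. Goldenshluger and Nemirovski [13] estimated functions obeying an unknown differential inequality, to within logarithmic factors, and [15] treats certain classes in several variables. For sequences satisfying an unknown recurrence, Ostrovskii [21] determined the minimax risk up to logarithmic factors, which we remove in Section 4. Penalties built from a known partial differential operator are studied in [11] and [12]; the exponent $d-1$ appears in [11] for certain elliptic and hyperbolic operators.

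Our way of averaging smoothers is that of [2] and [9]. The new step is to control an infinite family through the algebraic degree of the set of fits to one fixed vector. Covering bounds for real varieties are given in [24]; we use complex varieties.

**2. The stochastic model.** Only values at the points $t_j$ enter (1.3), so we regard $x$, $y$ and $e$ as vectors in $\mathbb R^n$. By [16, (2.6) and Theorem 3.1], $\hat x_L=\Sigma_L(\Sigma_L+B)^{-1}y$, where

$$\Sigma_L=[K(t_j-t_k)],\qquad K(t)=(2\pi)^{-1}\int_{-\infty}^\infty e^{it\lambda}|P(\lambda)|^{-2}\,d\lambda. \tag{2.1}$$

Multiply all vectors by $B^{-1/2}$. Then $e\sim N(0,I)$, the risk is $E|\hat x-x|^2$, and the spline is $A_Ly$ with

$$A_L=I-B^{1/2}(\Sigma_L+B)^{-1}B^{1/2}. \tag{2.2}$$

We work in these coordinates. A *smoother* is a real symmetric matrix with eigenvalues in $[0,1]$; each $A_L$ is one. Mallows' criterion [19] is

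$$U(A)=|Ay-y|^2+2\operatorname{tr}A.$$

If $H=A-A_0$ and $Z(H)=e'Hy-\operatorname{tr}H$, then

$$|Ay-x|^2-|A_0y-x|^2=U(A)-U(A_0)+2Z(H). \tag{2.3}$$

DEFINITION. A *pencil* of size $N$ with $k\ge1$ parameters is an $N\times N$ matrix $T(\theta)=T_0+\sum_{j=1}^k\theta_jT_j$. A family of smoothers has *type* $(k,N)$ if there are a pencil of size at most $N$ with $k$ parameters, and fixed matrices $F_0,F,G$, such that every member equals $F_0+FT(\theta)^{-1}G$ for some $\theta$ with $T(\theta)$ invertible. We put

$$h(k,N)=k\log(e+N/k).$$

For functions of $z=(z_1,\dots,z_d)$, let $\mathscr D$ be the algebra of differential operators with real polynomial coefficients. Let $\mathscr D_r$ be the span of the $z^\beta\partial^\gamma$ with $|\beta|+|\gamma|\le r$, so that $\dim\mathscr D_r=\binom{r+2d}{2d}$.

DEFINITION. Let $\mathscr I$ be the left ideal of $\mathscr D$ generated by $L_1,L_2,\dots$. The system $L_1x=L_2x=\dots=0$ has *dimension at most* $\kappa$ if

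$$\dim\mathscr D_r/(\mathscr I\cap\mathscr D_r)=O(r^{d+\kappa}).$$

This is Bernstein's dimension [4] less $d$. For constant coefficients it is the dimension of the set of common complex zeros of the symbols.

We shall use four known results.

LEMMA 2.1 (Bézout's theorem for two groups of variables [20]). *Consider a system in $(\theta,w)\in\mathbb C^j\times\mathbb C^N$ consisting of $N$ equations which are affine in each of $\theta$ and $w$ separately, and $j$ affine equations in $w$ alone. It has at most $\binom Nj$ isolated solutions.*

LEMMA 2.2 (Wirtinger, Lelong; see [6, Chapter 3]). *Let $Y\subset\mathbb C^n$ be an irreducible algebraic cone of dimension $j\ge1$, and let $v_j$ be the volume of the unit ball in $\mathbb C^j$. The $2j$-dimensional volume of $Y$ in a ball of radius $r$ equals $(\deg Y)v_jr^{2j}$ if the center is $0$. It is at least $v_jr^{2j}$ if the center is any point of $Y$.*

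LEMMA 2.3 (Maurey and Pisier [22, Theorem 2.2]). *Let $e$ and $g$ be independent standard normal vectors. For finitely many polynomials $f_i$ and constants $c_i$,*

$$E\max_i\,[f_i(e)-Ef_i(e)-c_i]\le E\max_i\,[\tfrac\pi2\,g'\nabla f_i(e)-c_i].$$

LEMMA 2.4. *Given $d$ and $m$, there are $\nu$ and $C$ with the following property. Let $\mathscr I$ be the ideal of a system in $\mathscr D_m$ of dimension at most $\kappa$, where $\kappa\in\{0,\dots,d\}$, and let $g_1,\dots,g_q$ span $\mathscr I\cap\mathscr D_\nu$. Then for all $r\ge1$, each element of $\mathscr I\cap\mathscr D_r$ has the form $\sum b_jg_j$ with $b_j\in\mathscr D_r$, and*

$$\dim\mathscr D_r/(\mathscr I\cap\mathscr D_r)\le Cr^{d+\kappa}.$$

Indeed, by Aschenbrenner and Leykin [1, Theorem 0.1], $\mathscr I$ has a Gröbner basis for a degree-compatible order which lies in $\mathscr D_\nu$, with $\nu=\nu(d,m)$. The first assertion is then the division algorithm. The dimension in the second depends only on the leading monomials of the basis, for which there are finitely many possibilities.

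**3. The theorems.** We first bound the correlation between noise and the solutions of a pencil.

LEMMA 3.1. *Let $T(\theta)$ be a pencil of size at most $N$ with $k$ parameters. For fixed $a$, $b$ and $F$, let $V\subset\mathbb C^n$ consist of the vectors $a+FT(\theta)^{-1}b$, where $\theta\in\mathbb C^k$ and $T(\theta)$ is invertible. Let $g$ be a centered normal vector in $\mathbb C^n=\mathbb R^{2n}$ with covariance at most the identity, and put*

$$\zeta=\sup_{v\in V}|\operatorname{Re}\langle g,v\rangle|/|v|,$$

*with $0/0=0$. There is an absolute constant $C_0$ such that*

$$\Pr\{\zeta^2>C_0h(k,N)+4u\}\le e^{-u},\qquad u>0. \tag{3.1}$$

PROOF. Let $Y$ be the Zariski closure of the image of the rational map $\phi(\tau,\theta)=\tau(a+FT(\theta)^{-1}b)$. It is an irreducible cone of some dimension $j\le k+1$, and we may assume $j\ge1$. We have $\phi=aw_0+Fw$, where $(w_0,w)$ solves

$$w_0=\tau,\qquad T(\theta)w=w_0b. \tag{3.2}$$

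Restrict $(\tau,\theta)$ to an affine $j$-plane on which $\phi$ has rank $j$ somewhere. The points of this plane at which the restriction is defined and is an immersion have an image containing a dense Zariski-open subset $Y_0$ of $Y$. A general affine subspace of codimension $j$ meets $Y$ in exactly $\deg Y$ points, all in $Y_0$.

Adjoin to (3.2) the $j$ equations which say that $aw_0+Fw$ lies in that subspace. Each of the $\deg Y$ points gives a solution. This solution is isolated, because the intersection is finite, an immersion is locally one-to-one, and $(\tau,\theta)$ determines $(w_0,w)$. By Lemma 2.1,

$$\deg Y\le\binom{N+1}{j}\le\binom{N+k+2}{k+1}\le e^{4h(k,N)}.$$

Now take unit vectors of $Y$ at mutual distances at least $\varepsilon$. The open balls of radius $\varepsilon/2$ about them are disjoint and lie in the ball of radius $1+\varepsilon/2$ about $0$. By Lemma 2.2 there are at most $(\deg Y)(1+2/\varepsilon)^{2j}$ such vectors. Since $j\le2h(k,N)$, Dudley's entropy bound gives $E\zeta\le C\,h(k,N)^{1/2}$. Gaussian concentration gives $\zeta\le E\zeta+(2u)^{1/2}$ with probability at least $1-e^{-u}$, and (3.1) follows. ∎

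Let $\mathscr A_1,\mathscr A_2,\dots$ be finitely or countably many families of smoothers, of types $(k_i,N_i)$. Choose weights $p_i$ with

$$p_i\ge h(k_i,N_i),\qquad\sum_ie^{-p_i}\le1. \tag{3.3}$$

Lemma 3.1 does not apply directly to $Z(H)$, since $Hy$ depends on the noise. The next lemma overcomes this. Its device of bounding a supremum by a fraction of itself after decoupling follows Krahmer, Mendelson and Rauhut [18].

LEMMA 3.2. *There is an absolute constant $c$ such that, for every $x\in\mathbb R^n$, every smoother $A_0$ and $0<\varepsilon\le\frac12$,*

$$E\sup_i\sup_{A\in\mathscr A_i}\big[2Z(H)-\varepsilon|Hy|^2-cp_i/\varepsilon\big]\le c/\varepsilon,\qquad H=A-A_0. \tag{3.4}$$

PROOF. By continuity and monotone convergence it suffices to treat a finite set of pairs $(i,A)$. All maxima below are over that set. Each $H$ is symmetric with operator norm at most $1$. Write $\mu_H=E|Hy|^2=|Hx|^2+\operatorname{tr}H^2$.

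Fix $e$. As $A$ ranges over $\mathscr A_i$ we have $H=F_1+FT(\theta)^{-1}G$, with $F_1=F_0-A_0$. Hence the vectors $Hy$ lie in a set of the kind considered in Lemma 3.1, and so do the vectors $He$. The same holds for $H^2y$, with a pencil of size at most $2N_i$, because

$$H^2y=F_1(F_1y+Fu)+Fw,\quad\text{where}\quad T(\theta)u=Gy,\quad T(\theta)w-GFu=GF_1y.$$

Let $g$ be an independent copy of $e$, and let $\zeta_i$ be the largest of the three corresponding suprema. Put $C_1=2C_0+4$ and $\Xi=\sup_i(\zeta_i^2-C_1p_i)_+$. Since $h(k,2N)\le2h(k,N)$, (3.1) and (3.3) give $\Pr\{\Xi>4u\mid e\}\le3e^{-u}$. Thus

$$\zeta_i^2\le C_1p_i+\Xi\quad\text{for all } i,\qquad E\,\Xi\le12. \tag{3.5}$$

Consider first the integrable random variable

$$W=\max\big[|Hy|^2-2\mu_H-10C_1p_i\big].$$

The gradient of $|Hy|^2$ with respect to $e$ is $2H^2y$, so Lemma 2.3 gives

$$EW\le E\max\big[\pi g'H^2y-\mu_H-10C_1p_i\big].$$

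Now $\pi g'H^2y\le\pi\zeta_i|Hy|\le\frac12|Hy|^2+5\zeta_i^2$. By (3.5) the last bracket is therefore at most $\frac12W+5\Xi$, whence $EW\le120$. The same argument with $x=0$ shows that

$$W_0=\max\big[|He|^2-2\operatorname{tr}H^2-10C_1p_i\big]$$

satisfies $EW_0\le120$. For every pair $(i,A)$,

$$|Hy|^2+|He|^2\le W+W_0+4\mu_H+20C_1p_i. \tag{3.6}$$

Next, $f=2Z(H)-\varepsilon|Hy|^2$ has mean $-\varepsilon\mu_H$ and gradient $2Hy+2He-2\varepsilon H^2y$. Hence

$$\tfrac\pi2g'\nabla f\le\tfrac\pi2\zeta_i\,(3|Hy|+2|He|)\le\tfrac\varepsilon4\big(|Hy|^2+|He|^2\big)+33\zeta_i^2/\varepsilon.$$

If $c\ge35C_1$, then (3.5) and (3.6) yield

$$\tfrac\pi2g'\nabla f-\varepsilon\mu_H-cp_i/\varepsilon\le\tfrac\varepsilon4(W+W_0)+33\,\Xi/\varepsilon.$$

By Lemma 2.3 the expectation in (3.4) is at most $60\varepsilon+396/\varepsilon\le411/\varepsilon$. Take $c=\max(35C_1,411)$. ∎

We now define the estimate. Replace each $\mathscr A_i$ by its closure, which is compact; this does not affect (3.4). For a probability measure $\omega$ on the pairs $(i,A)$, put $A_\omega=\int A\,d\omega$ and

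$$Q(\omega)=\tfrac12|A_\omega y-y|^2+\int\big\{\tfrac12|Ay-y|^2+2\operatorname{tr}A+2cp_i\big\}\,d\omega. \tag{3.7}$$

A minimizer $\hat\omega$ exists, since $Q$ is lower semicontinuous and its sublevel sets are tight by (3.3). By strict convexity $\hat x=A_{\hat\omega}y$ is unique, and it is therefore continuous in $y$. We call $\hat x$ the *mixed estimate*.

THEOREM 3.1. *Let $y\sim N(x,I)$, and let the families of smoothers $\mathscr A_i$ have types $(k_i,N_i)$ and weights satisfying* (3.3). *There is an absolute constant $C$ such that the following hold for every $x\in\mathbb R^n$.*

(a) *The mixed estimate satisfies*

$$R(\hat x,x)\le\inf_i\inf_{A\in\mathscr A_i}\{R(Ay,x)+Cp_i\}.$$

(b) *Let $0<\delta\le1$, and let $(\hat\imath,\hat A)$ be a measurable choice which minimizes $U(A)+6cp_i/\delta$ to within $1$. Then*

$$R(\hat Ay,x)\le\inf_i\inf_{A\in\mathscr A_i}\{(1+\delta)R(Ay,x)+Cp_i/\delta\}.$$

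For the splines of Section 1 this gives a criterion for selecting $L$, and on equally spaced points the order of the resulting bound cannot be improved.

THEOREM 3.2. *There are positive absolute constants $C$, $c_1$ and $n_0$ for which the following hold.*

(a) *Let the $t_j$ lie in an arithmetic progression of length $M$, and let $B$ be any known positive-definite matrix. There is an estimate $\hat x$ such that, for all $x$, all $m$ and all $L\in\mathscr L_m$,*

$$R(\hat x,x)\le R(\hat x_L,x)+Cm\log(e+M/m). \tag{3.8}$$

*Further, let $0<\delta\le1$, and let $\hat L$ be a measurable choice, among operators of all orders $l$, which minimizes*

$$U(A_L)+30c\,\delta^{-1}\,l\log(e+M/l) \tag{3.9}$$

*to within $1$. Then, for the same $x$, $m$ and $L$,*

$$R(\hat x_{\hat L},x)\le(1+\delta)R(\hat x_L,x)+C\delta^{-1}m\log(e+M/m).$$

(b) *If the $t_j$ are equally spaced, $B=\sigma^2I$, $n\ge n_0$ and $2\le m\le n$, then $\rho_m\ge c_1m\log(en/m)$.*

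(c) *If the $t_j$ are linearly independent over the rationals and $B=\sigma^2I$, then $\rho_2\ge n-2$.*

In several variables, write $\|x\|_s$ for the Hölder norm of order $s$ on the cube $[-1,1]^d$.

THEOREM 3.3. *Let $t_1,\dots,t_n$ be any points of $[-1,1]^d$, and let $y_j=x(t_j)+e_j$ with independent $N(0,\sigma^2)$ errors. There is an estimate $\hat x$, constructed from the data, the points and $\sigma$ alone, with the following property.*

*Let $s>0$, $m\ge1$ and $\kappa\in\{0,\dots,d\}$. Suppose that $\|x\|_s<\infty$ and that $x$ satisfies, as a distribution in the open cube, some system in $\mathscr D_m$ of dimension at most $\kappa$. Then*

$$\frac1nE\sum_j[\hat x(t_j)-x(t_j)]^2\le C\inf_{r=1,2,\dots}\Big\{\|x\|_s^2\,r^{-2s}+\frac{\sigma^2}{n}\big[r^\kappa+\log(r+1)\big]\Big\}, \tag{3.10}$$

*where $C$ depends only on $d$, $m$ and $s$.*

For fixed $\sigma$ and bounded $\|x\|_s$, the right side of (3.10) is $O(n^{-2s/(2s+\kappa)})$ if $\kappa\ge1$ and $O(n^{-1}\log n)$ if $\kappa=0$.

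PROOF OF THEOREM 3.1. Fix a member $A_0$ of a family with weight $p_0$, and let $\omega_0$ be the point mass at this pair. On the segment from $\hat\omega$ to $\omega_0$, the function $Q$ is a quadratic with leading coefficient $\frac12|A_0y-\hat x|^2$ and nonnegative initial slope. Hence

$$Q(\omega_0)-Q(\hat\omega)\ge\tfrac12|A_0y-\hat x|^2.$$

We also have the identities

$$Q(\omega)=U(A_\omega)+\int\big\{\tfrac12|Ay-A_\omega y|^2+2cp_i\big\}\,d\omega,$$

$$\int|Ay-\hat x|^2\,d\hat\omega+|A_0y-\hat x|^2=\int|Hy|^2\,d\hat\omega.$$

Combining these with (2.3) and the linearity of $Z$ gives

$$|\hat x-x|^2-|A_0y-x|^2\le2cp_0+\int\big[2Z(H)-\tfrac12|Hy|^2-2cp_i\big]\,d\hat\omega.$$

Take expectations and apply Lemma 3.2 with $\varepsilon=\frac12$. Since $p_0\ge1$, this proves (a).

For (b), put $\varepsilon=\delta/6$ and $H=\hat A-A_0$. By (2.3) and the choice of $\hat A$,

$$|\hat Ay-x|^2-|A_0y-x|^2\le\big[2Z(H)-\varepsilon|Hy|^2-cp_{\hat\imath}/\varepsilon\big]+\varepsilon|Hy|^2+cp_0/\varepsilon+1.$$

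Since $|Hy|^2\le2|\hat Ay-x|^2+2|A_0y-x|^2$, Lemma 3.2 gives

$$(1-2\varepsilon)R(\hat Ay,x)\le(1+2\varepsilon)R(A_0y,x)+c(p_0+1)/\varepsilon+1.$$

As $(1+2\varepsilon)/(1-2\varepsilon)\le1+\delta$, part (b) follows. ∎

For the other two theorems we must find the types of the families involved.

LEMMA 3.3. (a) *If the $t_j$ lie in an arithmetic progression of length $M$, the smoothers $A_L$ with $L$ of order $m$ form a family of type $(2m+1,3M)$.*

(b) *Let $X$ be an $n\times N$ matrix, let $\Lambda$ be an $N\times N$ positive-definite matrix, and let $\Gamma$ range over a $k$-dimensional linear space of $N'\times N$ matrices. Then the smoothers*

$$X(X'X+\eta\Lambda+\Gamma'\Gamma)^{-1}X',\qquad\eta>0, \tag{3.11}$$

*form a family of type $(k+1,N+N')$.*

PROOF. (a) Let $\Delta$ be the step of the progression. The polynomial which equals $|P|^2$ on the real axis has $m$ zeros $\lambda_l$ in the upper half-plane, counted with multiplicity. By residues, $K(t)$ is for $t\ge0$ an exponential polynomial with exponents $i\lambda_l$. Therefore

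$$\tfrac12K(0)+\sum_{j\ge1}K(j\Delta)z^j=p(z)/q(z),$$

where $q(z)=\prod_l(1-e^{i\lambda_l\Delta}z)$ and $\deg p\le m$. Both polynomials are real, since the zeros are symmetric under $\lambda\mapsto-\bar\lambda$.

Let $S$ be the $M\times M$ lower shift matrix, and let $J$ be the $n\times M$ matrix which selects the observed points. Then

$$\Sigma_L=J\big[q(S)^{-1}p(S)+q(S')^{-1}p(S')\big]J'.$$

Thus $v=(\Sigma_L+B)^{-1}b$ is obtained from the unique solution of

$$Bv+J(u+w)=b,\qquad q(S)u=p(S)J'v,\qquad q(S')w=p(S')J'v.$$

These $n+2M\le3M$ equations are affine in the $2m+1$ free coefficients of $p$ and $q$. Now use (2.2).

(b) The matrix (3.11) sends $b$ to $Xv$, where $(X'X+\eta\Lambda)v+\Gamma'w=X'b$ and $w=\Gamma v$. This system is uniquely solvable and is affine in $(\eta,\Gamma)$. ∎

PROOF OF THEOREM 3.2. The weights $p_m=5m\log(e+M/m)$ increase with $m$ and satisfy (3.3) for the families of Lemma 3.3(a). Part (a) therefore follows from Theorem 3.1.

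For (b) and (c) we may take $\sigma=1$. Let $\xi_1,\dots,\xi_k$ be distinct positive numbers, and consider

$$L=(\tau a)^{-1/2}\prod_{l=1}^k\big[(D+a)^2+\xi_l^2\big],\qquad a,\tau>0.$$

As $a\to0$, the measure $|P(\lambda)|^{-2}d\lambda$ converges weakly to $\tau$ times a symmetric measure with positive masses at the points $\pm\xi_l$. If we then let $\tau\to\infty$, the smoother $A_L$ tends to the orthogonal projection $\Pi$ onto the span of the vectors $(\cos\xi_lt_j)_j$ and $(\sin\xi_lt_j)_j$. Consequently

$$\inf_{L\in\mathscr L_{2k}}R(\hat x_L,x)\le|x-\Pi x|^2+2k. \tag{3.12}$$

For (b), change the origin and scale of $t$ so that $t_j=j$. The $n$ vectors $(\sin(\pi lj/(n+1)))_j$, $1\le l\le n$, are orthogonal. The minimax risk over all combinations of at most $k$ vectors of an orthogonal basis is at least $c_0k\log(en/k)$, with $c_0>0$ absolute [5]. By (3.12),

$$\rho_m\ge c_0k\log(en/k)-2k\qquad\text{whenever }2\le2k\le m.$$

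Choose $\gamma\in(0,\frac12)$ with $c_0\log(e/\gamma)\ge4$, let $n\ge1/\gamma$, and put $k=\min(\lfloor m/2\rfloor,\lfloor\gamma n\rfloor)$. Then $\gamma m/2\le k\le m$, and so $\rho_m\ge\frac14c_0\gamma\,m\log(en/m)$.

For (c), Kronecker's theorem shows that the vectors $(\cos\xi t_j)_j$, $\xi>0$, are dense in $[-1,1]^n$. By (3.12) with $k=1$, the infimum of the risks over $\mathscr L_2$ is at most $2$ for every $x$. The minimax risk over $\mathbb R^n$ is $n$, so $\rho_2\ge n-2$. ∎

It remains to prove Theorem 3.3. We shall show that the polynomial moments of a solution lie in a small space, cut out by equations which depend linearly on a bounded number of parameters.

Fix a system in $\mathscr D_m$ of dimension at most $\kappa$. Take $\nu$ and $g_1,\dots,g_q$ from Lemma 2.4, with $q=\dim\mathscr D_\nu$. Let $\mathscr P_r$ be the space of polynomials of degree at most $r$, and put $w(z)=\prod_l(1-z_l^2)$. For fixed $r\ge1$ and real $\alpha$, define spaces of functions on the open cube by

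$$\mathscr E_j=w^{\alpha-j}\,\mathscr P_{r+(2d+1)j},\qquad j=0,1,\dots.$$

They increase with $j$, and $\mathscr D_i\mathscr E_j\subset\mathscr E_{i+j}$.

Call a linear functional $\varphi$ on $\mathscr E_{3r+\nu}$ a *formal solution* if it vanishes on $g_j^*\mathscr E_{3r}$ for every $j$, where $*$ denotes the formal adjoint. In the monomial bases this condition reads $\Gamma(\alpha)\varphi=0$. The matrix $\Gamma(\alpha)$ is linear in $(g_1,\dots,g_q)$ and is a polynomial of degree at most $\nu$ in $\alpha$. Restriction of functionals to $\mathscr E_0=w^\alpha\mathscr P_r$ is given by a matrix $J$ which depends neither on $\alpha$ nor on the $g_j$. Put

$$\mathscr W(\alpha)=J\ker\Gamma(\alpha)\subset\mathscr P_r^*.$$

Part (a) of the next lemma adapts Joseph's proof of Bernstein's inequality (see [7, Chapter 9]). The continuation in $\alpha$ in part (b) is in the manner of [4].

LEMMA 3.4. (a) *$\dim\mathscr W(\alpha)\le Cr^\kappa$, where $C$ depends only on $d$ and $m$.*

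(b) *Let $x$ be a bounded solution of the system, and define $\psi_\alpha\in\mathscr P_r^*$ by $\psi_\alpha(p)=\int xw^\alpha p\,dz$. Then $\psi_\alpha\in\mathscr W(\alpha)$ for all but finitely many $\alpha>-1$.*

PROOF. (a) Let $\varphi_1,\dots,\varphi_l$ be formal solutions whose restrictions to $\mathscr E_0$ are linearly independent. To each $b=(b_1,\dots,b_l)\in\mathscr D_r^{\,l}$ associate the bilinear form

$$\Phi_b(a,f)=\sum_i\varphi_i(a^*b_if),\qquad a\in\mathscr D_r,\quad f\in\mathscr E_r.$$

If $a\in\mathscr I\cap\mathscr D_r$, Lemma 2.4 shows that $a^*b_if\in\sum_jg_j^*\mathscr E_{3r}$. Hence $\Phi_b(a,f)=0$ for such $a$.

We claim, for $0\le j\le r$, that if $b\in\mathscr D_j^{\,l}$ and $\Phi_b$ vanishes on $\mathscr D_j\times\mathscr E_j$, then $b=0$. For $j=0$ this is the assumed independence. Let $j\ge1$, and let $u$ be one of the generators $z_1,\dots,z_d,\partial_1,\dots,\partial_d$. The commutators $[b_i,u]$ lie in $\mathscr D_{j-1}$, and on $\mathscr D_{j-1}\times\mathscr E_{j-1}$ we have

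$$\Phi_{[b,u]}(a,f)=\Phi_b(a,uf)-\Phi_b(u^*a,f)=0.$$

By induction every $b_i$ commutes with all the generators, and so is a constant. The case $j=0$ now gives $b=0$, proving the claim.

Thus $b\mapsto\Phi_b$ is one-to-one, and

$$l\binom{r+2d}{2d}\le\dim\big[\mathscr D_r/(\mathscr I\cap\mathscr D_r)\big]\cdot\dim\mathscr E_r\le Cr^{d+\kappa}\cdot r^d.$$

This proves (a).

(b) Suppose first that $\alpha>3r+\nu$. Each $f\in\mathscr E_{3r}$, extended by zero, is of class $C^\nu$. Shrinking and mollifying shows that it is a $C^\nu$ limit of smooth functions with compact support in the open cube. Hence $\int x\,g_j^*f=0$. Integration against $x$ is therefore a formal solution, and $\psi_\alpha\in\mathscr W(\alpha)$.

In general, $\psi_\alpha\in\mathscr W(\alpha)$ means that the linear equations $\Gamma(\alpha)\varphi=0$, $J\varphi=\psi_\alpha$ are solvable. Their coefficient matrix is polynomial in $\alpha$, so it has its maximal rank $r_0$ for all but finitely many $\alpha$. The minors of order $r_0+1$ of the augmented matrix are analytic on $\alpha>-1$ and vanish for large $\alpha$. They therefore vanish identically, and the equations are solvable wherever the coefficient matrix has rank $r_0$. ∎

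PROOF OF THEOREM 3.3. By scaling we may take $\sigma=1$. The functional $\psi_{-1/2}$ determines the Chebyshev coefficients of $x$ up to total degree $r$. Let $V_r$ be the linear map which forms from them the tensor-product de la Vallée Poussin mean of order $\lfloor r/2d\rfloor$, with $V_r=0$ if $r<2d$. For $r\ge2d$ this mean has norm at most $3^d$ on continuous functions and reproduces polynomials of degree at most $\lfloor r/2d\rfloor$ in each variable. Jackson's theorem gives

$$\sup|x-V_r\psi_{-1/2}|\le C\|x\|_s\,r^{-s}. \tag{3.13}$$

For each pair of positive integers $(\nu,r)$ we define a family $\mathscr A_{\nu,r}$ of the form (3.11). Take $\Lambda=I$, and let $X$ send $\varphi$ to the vector of values of $V_rJ\varphi$ at the $t_j$. Let $\Gamma$ range over the linear span of all the matrices $\Gamma(\alpha)$, for all real $\alpha$ and all $g_1,\dots,g_q\in\mathscr D_\nu$.

This span has dimension at most $(\nu+1)q^2$, and its matrices have $O(r^d)$ rows and columns for fixed $\nu$. Let $(k,N)$ be the type given by Lemma 3.3(b), and put

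$$p_{\nu,r}=h(k,N)+2\log(\nu+1)+2\log(r+1).$$

These weights satisfy (3.3), and $p_{\nu,r}\le C(d,\nu)\log(r+1)$. Let $\hat x$ be the mixed estimate for all these families. It does not depend on $x$, $s$, $m$, $\kappa$ or the system.

Now let $x$ be as in the theorem, take $\nu=\nu(d,m)$, and fix $r$. By Lemma 3.4(b) and continuity, there is an $\alpha$ near $-\frac12$ such that $\psi_\alpha\in\mathscr W(\alpha)$ and (3.13) holds for $\psi_\alpha$ with $2C$ in place of $C$.

In (3.11) take $\Gamma=\tau\Gamma(\alpha)$, let $\tau\to\infty$, and then let $\eta\to0$. The smoothers converge to the orthogonal projection onto $X\ker\Gamma(\alpha)$. This space has dimension at most $Cr^\kappa$ by Lemma 3.4(a), and it contains the vector of values of $V_r\psi_\alpha$. The risk of the projection is therefore at most

$$C\big(n\|x\|_s^2\,r^{-2s}+r^\kappa\big).$$

Theorem 3.1(a) adds at most $C\log(r+1)$. Dividing by $n$ gives (3.10). ∎

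**4. Interpretation of the theorems.** On equally spaced points, knowing the best operator of order $m$ is worth about as much as knowing the frequencies of $m/2$ sinusoids. When the best risk is large compared with $m\log(en/m)$, the mixed estimate is asymptotically at least as good as the best spline. The comparison includes all limits of $L$-splines, such as the polynomial splines obtained from $(D+a)^m$ as $a\to0$.

There is also a Bayesian reading. Suppose $x$ is drawn from the prior of [16] for some unknown $L\in\mathscr L_m$. Averaging (3.8) over $x$ shows that ignorance of the prior raises the Bayes risk by at most $Cm\log(e+M/m)$. Lemma 3.3(a) uses only that the covariance sequence satisfies a recurrence of order $m$. The same bound therefore holds, with the families enlarged accordingly, for all stationary Gaussian state-space priors with $m$ states.

Lemma 3.1 also determines the order of the minimax risk in a problem of Nemirovski (see [21]). Let $\mathscr X_m\subset\mathbb C^n$, $m\le n$, be the set of sequences satisfying some linear recurrence of order $m$ with constant coefficients. Let $x\in\mathscr X_m$ be observed in standard complex normal noise. The members $v$ of $\mathscr X_m$ solve

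$$w_0=1,\qquad q(S)v=w_0(b_1,\dots,b_m,0,\dots,0)',$$

where $q(0)=1$, $\deg q\le m$ and $S$ is the $n\times n$ shift. This is a pencil of size $n+1$ with $2m$ parameters. If $\hat x$ is a point of the closure of $\mathscr X_m$ nearest to the data, then $|\hat x-x|^2\le2\operatorname{Re}\langle e,\hat x-x\rangle$. Lemma 3.1, applied to $\mathscr X_m-x$, gives with probability at least $1-\delta$

$$|\hat x-x|^2\le C\,[m\log(en/m)+\log(1/\delta)]. \tag{4.1}$$

This matches the lower bound in [21, (6)]. The upper bound in [21, (17)] is of order $[m\log(en)+\log(1/\delta)]\log^2(em)\log(en/m)$. The estimate used there has the advantage of being computable by convex programming.

Theorem 3.1 applies to arbitrary points in any dimension when the smoothing problem is solved in an $N$-dimensional space of functions, as with finite elements or the Fourier method of [12]. Take as penalty a positive multiple of a fixed squared Hilbert norm plus $\int(L_\theta x)^2$, where $L_\theta=\sum_{j=1}^k\theta_jL_j$ and the $L_j$ are any linear operators. Lemma 3.3(b) applies with $N'\le kN$. The multiple and all $k$ coefficients can thus be chosen from the data at a price of at most $Ck\log(e+N)$.

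Theorem 3.3 shows that a differential equation lowers the effective number of variables even when the equation is unknown. A single nonzero operator in $\mathscr D_m$ has $\kappa\le d-1$, because $\mathscr D$ has no zero divisors and $\dim\mathscr D_r-\dim\mathscr D_{r-m}=O(r^{2d-1})$. This covers harmonic functions, waves of unknown speed and solutions of heat equations with unknown polynomial coefficients.

For a larger reduction, let $x(z)=\sum_{l=1}^mf_l(U_lz)$, with continuous $f_l$ and unknown linear maps $U_l$ into $\mathbb R^\kappa$. Then $x$ is annihilated by every product $\partial_{v_1}\cdots\partial_{v_m}$ with $v_l\in\ker U_l$, and this system has dimension at most $\kappa$. One estimate therefore achieves the dimension reduction envisaged by Stone [23] for additive, interaction, index and projection-pursuit models together. Only the sum need be smooth. For $\kappa\ge1$ the exponent cannot be improved for general points: if their first $\kappa$ coordinates form a regular grid, the classical lower bound applies to functions of those coordinates alone.

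All these results assume normal errors with known covariance and measure error at the observed points. They do not say that $L$ itself is recovered, and we give no efficient algorithm for minimizing (3.7) or (3.9). The best constants in (1.5), and the order of $\rho_1$, are not determined here.
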